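\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{prop}[Theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[Theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathcal{B}^s}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Approximation of Functions without a Manifold:\\
A Multiscale Least-Squares Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

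\begin{abstract}
We determine how many samples are needed to approximate a smooth function on a set of low intrinsic dimension, when the set need not be a manifold and the ambient dimension may be far larger than the number of samples.
The set is described by its multiscale profile: how many balls of each radius cover it, and how many linear dimensions describe its part in such a ball to each accuracy.
For every profile and every smoothness $s>1$ we give an explicit max--min formula for the worst-case sample complexity, both in the maximum norm and, at every noise level, in the mean square.
The upper and lower bounds match up to logarithmic factors, and no constant depends on the ambient dimension.
The mean-square bound is attained by a least-squares algorithm whose cost is linear in the ambient dimension and which tolerates noise in the sample locations.
For sets of box dimension $d$ and thickness exponent $\tau$, the formula shows that the approximation order for integer $s$ is $1+q+\dots+q^{s-1}$, where $q=1-\tau/d$: each derivative is worth a fixed fraction of the previous one.
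We also obtain a necessary and sufficient condition for a set to admit, at all scales, the approximation order of a smooth manifold.
\end{abstract}

\noindent\textbf{keywords:} High dimensional approximation, Intrinsic dimension, Multiscale PCA, Kolmogorov widths, Optimal recovery, Minimax regression

\section{Introduction}
A function of $n$ variables with $s$ derivatives can be recovered from $N$ values only to an accuracy of order $N^{-s/n}$, or $N^{-s/(2s+n)}$ if the values are noisy \cite{stone}.
For large $n$ such rates are useless.
The common hope is that the data occupy a set $X\subset\RR^n$ of a small intrinsic dimension $d$, and that $d$ takes the place of $n$.

This hope is justified when $X$ is a smooth manifold.
Local polynomial regression then adapts to $d$ \cite{bickel,cheng}, as do multiscale estimators \cite{liao}.
Sober, Aizenbud and Levin \cite{SAL}, building on \cite{SL}, showed that Moving Least-Squares of degree $m$ over estimated tangent planes has error $\OO(h^{m+1})$ in the fill distance $h$, at a cost linear in $n$.
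Their highest dimensional experiment, however, behaves differently.
It uses $72$ images of a rotating object in dimension $186368$, and there degree three is about nine times less accurate than degree one.
The sample is small, but the model is also in doubt, since families of images with moving edges are not differentiable manifolds \cite{donoho,wakin}.
This raises the question of which property of high dimensional data makes high order approximation possible, and how much order remains when that property holds only in part.

Another line of work assumes only a bound on covering numbers.
For $s\le1$ this is enough (see, e.g., \cite{kpotufe}).
For $s>1$ the exponent $s/(2s+d)$ was obtained on sets of Minkowski dimension $d$ in \cite{nakada}; see also \cite{jiao,zhang}.
The constants in these results grow at least like a power of $n$, so they do not address the case $n\gg N$.

A finer description of a point cloud is given by its local singular values at all scales \cite{little,allard}.
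Its global counterpart, the decay of the Kolmogorov widths of $X$, is measured by the thickness exponent of Hunt and Kaloshin \cite{hunt}.
Covering numbers and Kolmogorov widths were recently compared as notions of dimension for learning with a fixed kernel \cite{takhanov}.
We are not aware of a published result that derives the optimal rate for H\"older functions from such multiscale information.

The main contribution of this paper is a formula that does so in general.
Suppose that about $\nu_l$ balls of radius $2^{-l}$ cover $X$, and that in each of them $X$ is within $2^{-t}$ of a subspace of dimension about $k(l,t)$.
No power law and no relation between $\nu$ and $k$ is assumed.
From these numbers we define two functions, $K_\infty(\eps)$ and $K_2(\eps)$, in Equation \eqref{eq:K} below.
Up to logarithmic factors in the accuracy and in the number of samples,
\begin{itemize}
\item $K_\infty(\eps)$ well placed function values are sufficient and necessary for maximal error $\eps$;
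\item $\eps^{-2}\big(\sigma^2K_2(\eps)+\sup_{\eps\le\gamma\le1}\gamma^2K_2(\gamma)\big)$ random samples with noise level $\sigma\ge0$ are sufficient and necessary for root mean square error $\eps$.
\end{itemize}
Sufficiency holds for every set with the given profile (Theorems \ref{thm:max} and \ref{thm:loo}), and necessity for the worst such set (Theorem \ref{thm:lower}).
In the first statement the function may be evaluated off $X$.
The second follows from a leave-one-out bound that is valid for every configuration of sites, with no condition on fill distance or separation.

The formula yields approximation orders unlike the classical ones.
If $X$ has box dimension $d$ and thickness exponent $\tau$, and $s=m+\beta$ with $0<\beta\le1$, then the optimal maximal error from $N$ values is $N^{-\kappa(s)/d}$, up to logarithms, where
\[
\kappa(s)=1+q+\dots+q^{m-1}+\beta q^m,\qquad q=1-\tau/d .
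\]
In regression, $s$ is replaced in the classical rate by $\min\{1+\kappa(s-1),\ \kappa(s)+\tau/2\}$ (Theorem \ref{thm:power}).
The full order $s$ of \cite{SAL} is available at all scales exactly when the Kolmogorov widths of the rescaled pieces of $X$ decay like $k^{-s/d}$ (Theorem \ref{thm:full}).

The paper is arranged as follows.
Section \ref{sec:prelim} defines the profile and collects two tools.
Section \ref{sec:main} constructs the approximation, proves that it is optimal, and describes the algorithm.
Section \ref{sec:examples} evaluates the formula in three cases.

\section{Preliminaries -- the multiscale profile}\label{sec:prelim}
\subsection{Smooth Functions in High Dimension}
Throughout, $s=m+\beta$, where $m\ge1$ is an integer and $0<\beta\le1$.
Logarithms are in base $2$, balls are closed, and the norm of a multilinear form is its maximum over Euclidean unit vectors.
Let $\BB$ be the set of $\psi\in C^m(\RR^n)$ such that, for all $x,y$,
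\[
\norm{D^j\psi(x)}\le1\quad(0\le j\le m),\qquad
\norm{D^m\psi(x)-D^m\psi(y)}\le\norm{x-y}^\beta .
\]
Unlike a bound on each partial derivative, this condition does not depend on the choice of orthonormal coordinates.
If $P_x$ is the Taylor polynomial of degree $m$ of $\psi\in\BB$ at $x$, then
\begin{equation}\label{eq:taylor}
\norm{D^j\psi(y)-D^jP_x(y)}\le\norm{x-y}^{s-j},\qquad 0\le j\le m .
\end{equation}

\subsection{The Profile of a Set}
\begin{definition}[Profile]\label{def:profile}
Let $d>0$. A profile consists of real numbers $\nu_l\ge1$ and $k(l,t)\ge1$, indexed by integers $l,t\ge0$, such that $\nu_0=1$ and $\nu_l\le\nu_{l+1}\le2^d\nu_l$, while $k$ is non-increasing in $l$, non-decreasing in $t$, and equal to $1$ for $l\ge t$.
A subset $X$ of the unit ball of $\RR^n$ has this profile, with constant $A\ge1$, if:
\begin{enumerate}
\item For every $l$, $X$ is covered by at most $A\nu_l$ balls of radius $2^{-l}$.
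\item For every $x\in X$ and $l<t$, the set $X\cap B(x,2^{-l})$ lies within distance $2^{-t}$ of a linear subspace of dimension at most $Ak(l,t)$.
\end{enumerate}
\end{definition}

For example, the choice $k(l,t)=n$ for $l<t$ records only the ambient dimension, and a $k$ that does not depend on $l<t$ records only the global widths.

\begin{definition}[Chains]\label{def:chain}
A chain is a list $c=(t_1,\dots,t_m;l)$ of integers $t_1\ge\dots\ge t_m\ge l\ge0$.
Its amplitude, rank and reduced rank are
\[
a(c)=2^{-(t_1+\dots+t_m+\beta l)},\quad
\rho(c)=\min_{\lambda\ge l}\ \nu_\lambda\prod_{i=1}^mk(\lambda,t_i),\quad
\rho'(c)=\min_{\lambda\ge l}\ \nu_\lambda\prod_{i=2}^mk(\lambda,t_i).
\]
\end{definition}
Both minima are attained at some $\lambda\le t_1$, and $1\le\rho'(c)\le\rho(c)\le\nu_{t_1}$.
For $0<\eps\le1$ and $\sigma\ge0$ we define
\begin{equation}\label{eq:K}
K_\infty(\eps)=\max_{c:\ a(c)\ge\eps}\rho(c),\qquad
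K_2(\eps)=\max_{c:\ a(c)\ge\eps}\ \min\Big\{\rho(c),\ \frac{a(c)^2}{\eps^2}\rho'(c)\Big\},
\end{equation}
\begin{equation}\label{eq:N}
\Gamma(\eps)=\sup_{\eps\le\gamma\le1}\gamma^2K_2(\gamma),\qquad
\NN(\eps,\sigma)=\frac{\sigma^2K_2(\eps)+\Gamma(\eps)}{\eps^2}.
\end{equation}
These functions are non-increasing in $\eps$, and $1\le K_2(\eps)\le K_\infty(\eps)\le\eps^{-d}$.

\begin{remark}
A chain stands for one term of a multiscale Taylor expansion: the change of $D^m\psi$ at scale $2^{-l}$, applied to displacements of sizes $2^{-t_1},\dots,2^{-t_m}$.
The amplitude is the size of this term.
Its degrees of freedom can be counted on cells of any diameter $2^{-\lambda}\le2^{-l}$, and the rank is the best such count.
\end{remark}

We write $u\lesssim v$ if $u\le CL^Cv$, where $L\ge2$ is a logarithm specified in each statement.
Unless we say otherwise, constants $C$ depend only on $s,d,A$. In particular, they depend neither on $n$ nor on the profile.

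\subsection{Two Auxiliary Results}
The first result says that a greedy choice finds nearly the best subspace.
It is a variant of the determinant argument used for reduced bases in \cite{devore}.

\begin{Lemma}\label{lem:greedy}
Let $t\ge1$ and $\eta=2^{1-t}$. Consider vectors of norm at most $2$, all within $\eta$ of a $k$-dimensional subspace.
Repeatedly select one whose distance from the span of those already selected exceeds $2\eta$.
Then the process stops after at most $2tk$ steps.
\end{Lemma}
\begin{proof}
The case $k=0$ is clear. Suppose that $M>k\ge1$ vectors were selected.
Their Gram determinant exceeds $(2\eta)^{2M}$.
The $k$ largest eigenvalues of the Gram matrix sum to at most $4M$, and the others to at most $M\eta^2$.
By the inequality of the means,
\[
(2\eta)^{2M}<\Big(\frac{4M}k\Big)^k\Big(\frac{M\eta^2}{M-k}\Big)^{M-k}\le2^M4^k\eta^{2M-2k}.
\]
Thus $2^M<(4/\eta^2)^k=4^{tk}$.
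\end{proof}

The second result bounds a sparse random tensor.
Sharper bounds are due to Boedihardjo \cite{boedihardjo}; a standard discretization gives all that we need.

\begin{Lemma}\label{lem:tensor}
Let $\Sigma\subset\{1,\dots,M\}^m$ have at most $b$ elements on every line parallel to a coordinate axis, and let $\theta_g$, $g\in\Sigma$, be independent uniform signs.
With probability at least $1-1/(64M)$, the form
$\Theta(w_1,\dots,w_m)=\sum_{g\in\Sigma}\theta_g\prod_iw_i(g_i)$
has norm at most $C(m)\sqrt b\,(\log2M)^{(m+1)/2}$.
\end{Lemma}
\begin{proof}
Call a unit vector flat if its non-zero entries have equal moduli.
A unit vector with sorted moduli $v_1\ge\dots\ge v_M\ge v_{M+1}=0$ is a non-negative combination of flat vectors whose coefficients sum to
\[
\sum_j(v_j-v_{j+1})\sqrt j=\sum_jv_j\big(\sqrt j-\sqrt{j-1}\big)\le(1+\ln M)^{1/2}.
\]
So it suffices to bound $\Theta$ on flat vectors.
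Let their supports have sizes $u_1,\dots,u_m$, with maximum $u$.
The product of the supports contains at most $bu_1\cdots u_m/u$ elements of $\Sigma$.
By Hoeffding's inequality, $\abs{\Theta}>z$ at these vectors with probability at most $2e^{-z^2u/(2b)}$.
There are at most $(2M)^{mu}$ such $m$-tuples.
For $z^2=(2m+16)b\ln(2M)$, the union bound gives $2\sum_{u\ge1}(2M)^{-8u}\le1/(64M)$.
\end{proof}

\section{Function Approximation under a Given Profile}\label{sec:main}
As in \cite{SAL}, we allow noise both in the locations and in the values.

\subsubsection*{Noisy Function Sampling Assumptions}
\begin{enumerate}
\item $X\subset\RR^n$ has the profile $(\nu,k)$ with constant $A$, and $\psi\in\BB$.
\item The sites are $r_i=\tilde r_i+n_i$, $1\le i\le N$, where $\tilde r_i\in X$ and $\norm{n_i}\le\sigma_X$. They are otherwise arbitrary, and repeated sites are counted separately.
\item The values are $\psi_i=\psi(\tilde r_i)+\delta_i$, where the $\delta_i$ are uncorrelated, with mean zero and variance at most $\sigma^2$.
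\end{enumerate}

\subsection{Constructing The Function Approximation}\label{sec:construct}
Fix a number of levels $J$, and let $L=J+2$.
A level $t\le J$ is called \emph{resolved} if $2^{-t}\ge16\sigma_X$.

For $0\le l\le J$, let $Z_l$ be a maximal set of sites with mutual distances larger than $2^{-l-2}$.
Link each site to a nearest point of $Z_J$, and each point of $Z_l$ to a nearest point of $Z_{l-1}$.
Every site $r$ then has an ancestor $z_l(r)\in Z_l$, with $\norm{r-z_l(r)}\le2^{-l-1}$.
The sites with the same ancestor as $r$ form its \emph{cell} $Q_l(r)$ of level $l$. These partitions are nested.

For a cell $Q$ of level $l$ and $l<t\le J$, apply the selection of Lemma \ref{lem:greedy} to the sites in $Q$, and let $\Pi_{Q,t}$ be the orthogonal projection onto the span of the selected sites.
Thus $\norm{r-\Pi_{Q,t}r}\le4\cdot2^{-t}$ for $r\in Q$.
We define
\begin{equation}\label{eq:pi}
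\pi_t(r)=\Pi_{Q_0(r),t}\,\Pi_{Q_1(r),t}\cdots\Pi_{Q_{t-1}(r),t}\,z_t(r),\qquad
\Delta_t(r)=\pi_t(r)-\pi_{t-1}(r),
\end{equation}
where $\pi_0=z_0$.
The increments $\Delta_t$ will replace the local coordinates of \cite{SAL}.
They are related to the geometric wavelets of \cite{allard}.
The purpose of the composition in \eqref{eq:pi} is to make each increment exactly low dimensional on the cells of \emph{all} levels at once.

\begin{Lemma}\label{lem:coordinates}
For $t\le J$, $\norm{r-\pi_t(r)}\le(4t+1)2^{-t}$ and $\pi_t$ is constant on the cells of level $t$.
Hence, for $t\ge1$, $\Delta_t$ is constant on these cells and $\norm{\Delta_t}\lesssim2^{-t}$.
If $\lambda$ and $t\ge1$ are resolved, then there are at most $2^{4d}A\nu_\lambda$ cells of level $\lambda$, and on each of them the values of $\Delta_t$ span at most $4Atk(\lambda,t)$ dimensions.
\end{Lemma}
\begin{proof}
Abbreviate the projections in \eqref{eq:pi} by $\Pi_0,\dots,\Pi_{t-1}$. The error bound follows from
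\[
r-\pi_t(r)=\sum_{l<t}\Pi_0\cdots\Pi_{l-1}(r-\Pi_lr)+\Pi_0\cdots\Pi_{t-1}(r-z_t(r)).
\]
All the factors defining $\pi_t(r)$ are determined by $Q_t(r)$.

Let $\lambda$ be resolved. The clean points behind $Z_\lambda$ are more than $2^{-\lambda-3}$ apart, so $\#Z_\lambda\le A\nu_{\lambda+4}\le2^{4d}A\nu_\lambda$.
The clean points behind a cell $Q$ of level $\lambda$ lie in a ball of radius $2^{-\lambda}$ centered in $X$.
If $t>\lambda$ is resolved, the sites in $Q$ are therefore within $2^{1-t}$ of a subspace of dimension at most $Ak(\lambda,t)$.
By Lemma \ref{lem:greedy}, $\Pi_{Q,t}$ has rank at most $2Atk(\lambda,t)$.
The product $\Pi_0\cdots\Pi_\lambda$ is the same for all $r\in Q$, and $\pi_t(r)$ lies in its range.
For $t\le\lambda$, $\pi_t$ takes a single value on $Q$.
Applying these bounds to $\pi_t$ and $\pi_{t-1}$ completes the proof.
\end{proof}

Let $c=(t_1,\dots,t_m;l)$ be a chain with $t_1\le J$, and let $j$ be the number of $t_i$ that exceed $l$.
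There are at most $W=(J+1)^{m+1}$ such chains.
Denote by $V_c$ the span of the following functions on the sites:
\[
r\mapsto\mathbf 1_Q(r)\prod_{i=1}^j\langle\Delta_{t_i}(r),v_i\rangle,
\qquad Q\text{ a cell of level }l,\quad v_i\in\RR^n .
\]
If $j\ge1$, let $V'_c$ be defined in the same way without the factor $i=1$.
Restrict these functions to the cells of any level $\lambda\in[l,t_1]$. If $t_1$ is resolved, Lemma \ref{lem:coordinates} then gives
\begin{equation}\label{eq:dim}
\dim V_c\lesssim\rho(c),\qquad\dim V'_c\lesssim\rho'(c).
\end{equation}

Next we expand $\psi$ in these spaces. Comparing Taylor polynomials at neighboring points is a device that goes back at least to \cite{kolmogorov}.

\begin{Lemma}\label{lem:expansion}
For $\psi\in\BB$ there are functions
\[
f_c(r)=F_c(r)[\Delta_{t_1}(r),\dots,\Delta_{t_j}(r)],
\]
where the $j$-linear form $F_c(r)$ depends only on $Q_l(r)$ and $\norm{F_c}\lesssim2^{-l(s-j)}$, such that for every $T\le J$
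\begin{equation}\label{eq:expansion}
\psi(\pi_T(r))=\sum_{c:\ t_1\le T}f_c(r).
\end{equation}
In particular, $f_c\in V_c$ and $\abs{f_c}\lesssim a(c)$.
\end{Lemma}
\begin{proof}
Fix $r$. Let $P_l$ be the Taylor polynomial of $\psi$ at $\pi_l=\pi_l(r)$, and let $P_{-1}=0$.
Then $\psi(\pi_T)=P_T(\pi_T)=\sum_{l=0}^T(P_l-P_{l-1})(\pi_T)$.
Expand the $l$-th polynomial around $\pi_l$ and substitute $\pi_T-\pi_l=\sum_{l<t\le T}\Delta_t$.
Collecting the terms that differ by a permutation gives \eqref{eq:expansion}, with
\begin{equation}\label{eq:Fc}
F_c=\alpha_c\big(D^j\psi(\pi_l)-D^jP_{l-1}(\pi_l)\big).
\end{equation}
Here $\alpha_c\le1$ is the number of distinct orderings of $t_1,\dots,t_j$, divided by $j!$.
By \eqref{eq:taylor}, $\norm{F_c}\le\norm{\Delta_l}^{s-j}$ for $l\ge1$, and $\norm{F_c}\le1$ for $l=0$.
Finally, $2^{-l(s-j)-t_1-\dots-t_j}=a(c)$.
\end{proof}

\begin{Theorem}[Approximation in the maximum norm]\label{thm:max}
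Let $X$ have the profile $(\nu,k)$, let $0<\eps\le1$, and put $L=\log(4/\eps)$.
There are $M\lesssim K_\infty(\eps)$ points $p_i\in\RR^n$ and functions $u_i\in C^\infty(\RR^n)$ such that
\[
\Big|\psi(x)-\sum_{i=1}^M\psi(p_i)u_i(x)\Big|\lesssim\eps
\qquad\text{whenever }\psi\in\BB\text{ and }\dist(x,X)\le\eps .
\]
\end{Theorem}
\begin{proof}
Take as sites a finite $\eps$-net in $X$, with $\sigma_X=0$ and $J=\lceil\log(1/\eps)\rceil$.
Since $\psi$ is $1$-Lipschitz, Lemmas \ref{lem:coordinates} and \ref{lem:expansion} give
$\big|\psi-\sum_{a(c)\ge\eps}f_c\big|\lesssim\eps$ on the sites.

For each chain in this sum, choose $\dim V_c\lesssim K_\infty(\eps)$ sites at which the values of a member of $V_c$ determine it.
By \eqref{eq:Fc}, a value of $f_c$ is a linear combination of at most $m+2$ mixed directional derivatives of $\psi$ of order at most $m$.
Each derivative is the limit of a difference quotient with at most $2^m$ points.
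The convergence is uniform over $\BB$, by the H\"older condition.
With a small enough step, we thus approximate $\psi$ at all the sites with error $\lesssim\eps$, linearly in $M\lesssim K_\infty(\eps)$ of its values.
Now blend these approximations by a smooth partition of unity on the $\eps$-neighborhood of $X$, subordinate to the balls of radius $3\eps$ around the sites.
\end{proof}

In the mean square, a term $f_c$ can be approximated well even if $V_c$ is too large to be kept whole.
From now on $J=\lceil\log N\rceil$.
For a subset $S$ of the sites and a chain with $j\ge1$, let $\Pi'$ be the orthogonal projection of $\RR^S$ onto $V'_c|_S$, and define the positive semidefinite matrix
\begin{equation}\label{eq:G}
G_c(r,r')=\Pi'(r,r')\,\langle\Delta_{t_1}(r),\Delta_{t_1}(r')\rangle,\qquad r,r'\in S .
\end{equation}
For $j=0$, let $G_c$ be the orthogonal projection onto $V_c|_S$.
Let $U_K(S)\subset\RR^S$ be spanned by the $K$ leading eigenvectors of each $G_c$, omitting those with eigenvalue zero.
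Then $\dim U_K(S)\le WK$.

\begin{prop}\label{prop:mean}
There is $\Lambda_0=CL^C\ge1$ with the following property.
If $\max\{32\sigma_X,1/N\}\le\gamma\le1$ and $K\ge\Lambda_0K_2(\gamma)$, then for every $S$ the vector $f=(\psi(\tilde r_i))_{r_i\in S}$ satisfies
\[
\dist(f,U_K(S))^2\lesssim\gamma^2\,\#S .
\]
\end{prop}
\begin{proof}
The level $T=\lceil\log(1/\gamma)\rceil$ is resolved, and $\abs{\psi(\tilde r_i)-\psi(\pi_T(r_i))}\lesssim\gamma$.
So it suffices to prove the bound for each term $f_c$ of \eqref{eq:expansion}.
If $a(c)<\gamma$, it follows from $\abs{f_c}\lesssim a(c)$.

Suppose that $j\ge1$. Write $f_c(r)=\langle g(r),\Delta_{t_1}(r)\rangle$, where $g(r)\in\RR^n$ represents the functional $F_c(r)[\,\cdot\,,\Delta_{t_2}(r),\dots,\Delta_{t_j}(r)]$.
The coordinates of $g$ belong to $V'_c$, and $\norm{g(r)}\lesssim2^{t_1}a(c)$.
Expand $g=\sum_p\phi_pg_p$ on $S$, where $(\phi_p)$ is an orthonormal basis of $V'_c|_S$ and $g_p\in\RR^n$.
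Then $f_c|_S$ is the image of $(g_p)$ under the linear map
\[
\Phi:(v_p)\mapsto\Big(\sum_p\phi_p(r)\langle v_p,\Delta_{t_1}(r)\rangle\Big)_{r\in S}.
\]
This map has range $V_c|_S$, and $\Phi\Phi^T=G_c$.
Hence $G_c$ has range $V_c|_S$, which is true for $j=0$ as well.

Now let $a(c)\ge\gamma$.
If $\rho(c)\le K_2(\gamma)$, then by \eqref{eq:dim} a suitable $\Lambda_0$ ensures that $\dim V_c\le K$, and so $f_c|_S\in U_K(S)$.
Otherwise, \eqref{eq:K} gives $a(c)^2\rho'(c)\le\gamma^2K_2(\gamma)$. In this case $\rho'(c)<\rho(c)$, so $j\ge1$.
We have
\[
\tr G_c\le\dim V'_c\cdot\max\norm{\Delta_{t_1}}^2\lesssim4^{-t_1}\rho'(c),\qquad
\sum_p\norm{g_p}^2=\sum_{r\in S}\norm{g(r)}^2\lesssim4^{t_1}a(c)^2\,\#S .
\]
The $(K+1)$-th eigenvalue of $G_c$ is at most $\tr G_c/K$. Therefore
\[
\dist(f_c|_S,U_K(S))^2\lesssim\frac{a(c)^2\rho'(c)}K\,\#S\le\gamma^2\,\#S .\qedhere
\]
\end{proof}

We now predict the value at each site from the values at the other sites.
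Least-squares does this reliably only at sites of small leverage, so we postpone the remaining sites and treat them as a new, smaller problem.
Fix an integer $K\ge1$ and let $S_0$ be the set of all sites.
At stage $p$, put
\[
K^{(p)}=\min\big\{K,\ \lfloor\#S_p/(4W)\rfloor\big\},
\]
and let $H=H^{(p)}$ be the orthogonal projection onto $U_{K^{(p)}}(S_p)$.
For each $r_i\in S_p$ with $H_{ii}\le1/2$, define
\begin{equation}\label{eq:estimator}
\widetilde\psi_i=\frac1{1-H_{ii}}\sum_{i'\ne i}H_{ii'}\psi_{i'} .
\end{equation}
This is the value at $r_i$ of the least-squares fit to the other sites of $S_p$.
The sites with $H_{ii}>1/2$ form $S_{p+1}$. Since
\begin{equation}\label{eq:halving}
\#S_{p+1}\le2\tr H^{(p)}\le2WK^{(p)}\le\#S_p/2,
\end{equation}
the process ends after at most $J+1$ stages.

\begin{Theorem}[Approximation from noisy samples]\label{thm:loo}
Let the Noisy Function Sampling Assumptions hold, and put $L=\lceil\log N\rceil+2$.
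If $\max\{32\sigma_X,1/N\}\le\eps\le1$ and $K\ge\Lambda_0K_2(\eps)$, then
\begin{equation}\label{eq:loo}
\frac1N\sum_{i=1}^N\EE\big(\widetilde\psi_i-\psi(\tilde r_i)\big)^2\lesssim\eps^2+\frac{\sigma^2K+\Gamma(\eps)}N .
\end{equation}
In particular, for $K=\lceil\Lambda_0K_2(\eps)\rceil$ and $N\ge\NN(\eps,\sigma)$ the error is $\lesssim\eps^2$.

Suppose, in addition, that the triples $(\tilde r_i,n_i,\delta_i)$ are independent with a common distribution, the assumptions holding conditionally on the locations.
Then the same bound holds for the expected squared error at a new point, predicted from $N-1$ labeled samples.
\end{Theorem}
\begin{proof}
Let $f_i=\psi(\tilde r_i)$. For a site treated at stage $p$,
\[
(1-H_{ii})(\widetilde\psi_i-f_i)=(Hf-f)_i+\sum_{i'\ne i}H_{ii'}\delta_{i'} .
\]
The matrix $H$ depends only on the sites.
So the total expected squared error of the stage is at most $4e_p+4\sigma^2\tr H^{(p)}$, where $e_p=\dist(f|_{S_p},U_{K^{(p)}}(S_p))^2$.
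By \eqref{eq:halving},
\[
\sum_p\tr H^{(p)}\le WK+\sum_{p\ge1}\#S_p/4\le2WK .
\]

To bound $e_p$, consider the numbers $\gamma=2^i\eps\le1$, $i\ge0$.
If none of them satisfies $K^{(p)}<\Lambda_0K_2(\gamma)$, then $e_p\lesssim\eps^2\#S_p$ by Proposition \ref{prop:mean}.
Otherwise, take the largest $\gamma$ that does.
Then $K^{(p)}<K$, whence
\[
\#S_p<4W(K^{(p)}+1)\lesssim K_2(\gamma).
\]
Moreover $e_p\lesssim\gamma^2\#S_p$. This follows from Proposition \ref{prop:mean} at $2\gamma$ if $2\gamma\le1$, and from $\abs{f_i}\le1$ if not.
So in this case $e_p\lesssim\Gamma(\eps)$.
Summing over the stages and using $\sum_p\#S_p\le2N$ proves \eqref{eq:loo}.

For the last statement, add the new point to the sites and put the sites in a uniformly random order.
Formula \eqref{eq:estimator} does not use the value at the point being predicted.
By exchangeability, the expected squared error at the new point is the expectation of the left hand side of \eqref{eq:loo}.
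\end{proof}

\begin{remark}
Leverage scores and exchangeability were used for distribution-free linear regression by Forster and Warmuth \cite{forster}.
The restriction $\eps\ge32\sigma_X$ is of the right order: two points at distance $2\sigma_X$ may be observed at the same location, while their values differ by a multiple of $\sigma_X$.
\end{remark}

\subsection{Optimality}
We now show that, for any profile, every chain is a real obstruction on some set.

\begin{Theorem}[Lower bounds]\label{thm:lower}
There are $A_0$ and $C$, depending only on $s$ and $d$, such that the following holds for every profile, every $0<\eps\le1$ and every $n\ge2\lceil d\rceil+m\,k(0,\lfloor\log(1/\eps)\rfloor)$.
Put $\Lambda=C(\log(4/\eps))^C$.
\begin{enumerate}
\item There is a finite set $X\subset\RR^n$ having the profile with constant $A_0$, such that every deterministic method that evaluates $\psi$ at no more than $K_\infty(\eps)/\Lambda$ points of $\RR^n$, even adaptively, has maximal error at least $\eps/C$ on $X$ for some $\psi\in\BB$.
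\item For every $\sigma\ge0$ there are a finite set $X\subset\RR^n$ having the profile with constant $A_0$, and a probability measure $\mu$ on $X$, with the following property.
Let $N\le\NN(\eps,\sigma)/\Lambda$ sites be drawn independently from $\mu$, with $\sigma_X=0$ and independent Gaussian errors $\delta_i$ of variance $\sigma^2$.
Then every estimator $\widehat\psi$, even one that knows $\mu$, has
$\EE\|\widehat\psi-\psi\|^2_{L^2(\mu)}\ge\eps^2/\Lambda$ for some $\psi\in\BB$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Fix a chain $c$ with $a=a(c)\ge\eps$, and a number $b\ge1$. The proof has four steps:
\begin{enumerate}
\item We build a random tree-like set with the given profile.
\item We select about $\min\{\rho(c),b\rho'(c)\}$ of its points, which correspond to well spread entries of a family of tensors.
\item We turn such tensors into smooth functions.
\item We choose $c$ and $b$, and deduce the two statements.
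\end{enumerate}
Put $T=t_1\le\log(1/\eps)$ and $D=\lceil d\rceil$.
In Steps 1 and 2 we round all $\nu_\lambda$ and $k(\lambda,t)$ down to powers of two.
This changes $\rho$ and $\rho'$ by a factor of at most $2^{m+1}$, preserves monotonicity, and gives $\nu_\lambda/\nu_{\lambda-1}\le2^D$.

\medskip\noindent\textbf{Step 1 - The set.}
For $1\le\lambda\le T$, choose $\Omega_\lambda\subset\{0,1\}^D$ with $\nu_\lambda/\nu_{\lambda-1}$ elements.
The \emph{leaves} are the sequences $\omega\in\Omega_1\times\dots\times\Omega_T$, and the $\nu_\lambda$ \emph{nodes} of level $\lambda$ are their prefixes of length $\lambda$.
Let
\[
y(\omega)=\Big(\sum_{\lambda\text{ odd}}2^{-\lambda}\omega_\lambda,\ \sum_{\lambda\text{ even}}2^{-\lambda}\omega_\lambda\Big)\in\RR^{2D},
\]
and define $y_Q$ for a node $Q$ by the same sums, truncated.
For the nodes of level $\lambda$, the $y_Q$ are distinct points of $2^{-\lambda}\mathbb Z^{2D}$, and
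\begin{equation}\label{eq:lattice}
y(\omega)\in y_Q+2^{-\lambda}[0,2/3]^{2D}\qquad\text{for every leaf $\omega$ below }Q .
\end{equation}

For each $i\le m$ and each node of level $\lambda\ge1$, draw independently a uniform symbol from an alphabet of size $k(\lambda-1,t_i)/k(\lambda,t_i)$.
The $i$-th \emph{label} $g_i(\omega)$ is the word formed by these symbols along the path to $\omega$.
There are $k(0,t_i)$ possible words, and at most $k(\lambda,t_i)$ of them occur below a node of level $\lambda$.
In particular, $g_i$ is constant below a node of level $t_i$. Define
\[
x(\omega)=\big(y(\omega),\ 2^{-t_1}e_{g_1(\omega)},\dots,2^{-t_m}e_{g_m(\omega)}\big)
\in\RR^{2D}\times\prod_{i=1}^m\RR^{k(0,t_i)},
\]
where the $e_g$ are coordinate vectors, and let $x_*=(-1,0,\dots,0)$.
Let $X$ consist of these points multiplied by $c_0=(2D+2m)^{-1/2}$.
Any further coordinates of $\RR^n$ are set to zero, and the functions below will not depend on them.

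We check the profile, for every outcome of the draws.
The set $X$ lies in the unit ball.
Its points below a node of level $\lambda$ have diameter at most $2^{-\lambda}$, so $\nu_\lambda+1$ balls of that radius cover $X$. This is clear also for $\lambda>T$.
By \eqref{eq:lattice}, a ball of radius $2^{-\lambda}$ meets the points below at most $C$ nodes of level $\lambda$, or contains at most $C$ points if $\lambda>T$.
Deleting the components with $t_i>t$ moves each point by at most $2^{-t}$.
For $\lambda\le T$, what remains of the points in the ball lies in the span of $2D+Cm\,k(\lambda,t)$ coordinate vectors.
Hence $X$ has the profile with a constant $A_0(s,d)$.

\medskip\noindent\textbf{Step 2 - The selected points.}
The \emph{code} of a leaf consists of its node of level $l$ and its $m$ labels.
Draw two independent uniform leaves.
The probability that their last common node has level $\lambda$ is at most $1/\nu_\lambda$.
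Given this, their $i$-th labels agree with probability $1/k(\lambda,t_i)$, independently for different $i$.
Summing over $l\le\lambda\le T$, we see that their codes agree with probability at most $(T+1)/\rho$.
Likewise, for each $i$ their codes agree outside the $i$-th label with probability at most $(T+1)/\rho'$; here we use $k(\lambda,t_1)\ge k(\lambda,t_i)$.

Now draw
\[
M_0=\Big\lceil\frac{\min\{\rho,b\rho'\}}{4(m+1)(T+1)}\Big\rceil
\]
independent uniform leaves.
Discard a draw if another draw has the same code, or if for some $i$ at least $b$ other draws have codes that agree with its code outside the $i$-th label.
By Markov's inequality, a draw is discarded with probability at most
\[
(M_0-1)(T+1)\Big(\frac1\rho+\frac m{b\rho'}\Big)\le\frac14 .
\]
Fix an outcome of the labels and the leaves in which at least half of the draws are kept, and call the set of kept leaves $\Omega^*$.
In terms of the original profile, $M=\#\Omega^*$ satisfies
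\begin{equation}\label{eq:M}
\frac{\min\{\rho(c),b\rho'(c)\}}{C\log(4/\eps)}\le M\le\nu_T\le\eps^{-d}.
\end{equation}
The codes in $\Omega^*$ are distinct, and at most $2b$ of them agree with each other outside any one label.

\medskip\noindent\textbf{Step 3 - The functions.}
For $\theta\in\RR^{\Omega^*}$ and a node $Q$ of level $l$, define the $m$-linear form
\[
\Theta_Q(w)=\sum_{\omega\in\Omega^*\text{ below }Q}\theta_\omega\prod_{i=1}^mw_i(g_i(\omega)),
\qquad w=(w_1,\dots,w_m).
\]
Fix a smooth $\chi$ that equals $1$ on $[0,2/3]^{2D}$ and is supported in $(-1/6,5/6)^{2D}$.
Fix also a smooth $\chi_0$ that equals $1$ on $[0,m]$ and vanishes on $[m+1,\infty)$. Let
\[
\Psi_\theta(y,w)=2^{-ls}\sum_Q\chi\big(2^l(y-y_Q)\big)\,\chi_0\big(\|2^lw\|^2\big)\,\Theta_Q(2^lw).
\]
The summands have disjoint supports.
On $\norm w^2\le m+1$, the derivatives of $\norm w^2$ and of $\Theta_Q(w)$ have norms at most $C$ and $C\norm{\Theta_Q}$, whatever the dimension.
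Hence $\norm{D^j\Psi_\theta}\le C2^{l(j-s)}\max_Q\norm{\Theta_Q}$ for $0\le j\le m+1$.
The cases $j=m$ and $j=m+1$ together bound the H\"older seminorm of $D^m\Psi_\theta$, since $\min\{2^{-l\beta},2^{l(1-\beta)}u\}\le u^\beta$.
So, for a suitable $C_1(s,d)$, the function $\psi_\theta(x)=\Psi_\theta(x/c_0)/C_1$ satisfies
\begin{equation}\label{eq:family}
\psi_\theta\in\max_Q\norm{\Theta_Q}\cdot\BB,\qquad
\psi_\theta(c_0x(\omega))=\frac{a\,\theta_\omega}{C_1}\quad(\omega\in\Omega^*),\qquad
\psi_\theta(c_0x_*)=0 .
\end{equation}
The middle identity uses \eqref{eq:lattice} and the fact that the codes are distinct.

\medskip\noindent\textbf{Step 4 - Conclusion.}
For the first statement, take $c$ with $\rho(c)=K_\infty(\eps)$, and $b=\rho(c)$.
By \eqref{eq:M}, the method uses at most $M/2$ points.
Run it on the zero function.
The vectors $\theta$ for which $\psi_\theta$ vanishes at the chosen points form a subspace of dimension at least $M/2$.
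The orthogonal projection onto this subspace has a diagonal entry of at least $1/2$.
So the subspace contains a unit vector $\theta$ with an entry of at least $1/\sqrt2$.
By the Cauchy--Schwarz inequality $\norm{\Theta_Q}\le1$, and hence $\pm\psi_\theta\in\BB$.
The method gives the same answer for both signs, and for one of them it errs by at least $\eps/(\sqrt2C_1)$.

For the second statement, use \eqref{eq:N} to choose $\gamma\in[\eps,1]$ with
\[
K_2(\gamma)(\gamma^2+\sigma^2)\ge\eps^2\NN(\eps,\sigma)/4 .
\]
Take a chain attaining $K_2(\gamma)$, and $b=a^2/\gamma^2$.
By \eqref{eq:M}, if the constant in $\Lambda$ is large enough, then
\begin{equation}\label{eq:fewsamples}
N\le\frac{M(\gamma^2+\sigma^2)}{4\eps^2}.
\end{equation}
Let $\theta$ consist of independent uniform signs.
At most $M$ nodes occur in $\Omega^*$, and at most $M$ labels of each kind.
By Lemma \ref{lem:tensor}, $\max_Q\norm{\Theta_Q}\le\Lambda_1\sqrt b$ with probability at least $63/64$, where $\Lambda_1=C(\log(4/\eps))^{(m+1)/2}$.
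On this event $\varphi_\theta=\psi_\theta/(\Lambda_1\sqrt b)$ belongs to $\BB$.
For every $\theta$, its values at the selected points are $\gamma_1\theta_\omega$, where $\gamma_1=\gamma/(C_1\Lambda_1)\le\gamma$.

Put $p_0=\eps^2/\gamma^2$. Let $\mu$ give mass $p_0/M$ to each selected point, and mass $1-p_0$ to $c_0x_*$.
We follow Assouad's argument (see \cite[Chapter 2]{tsybakov}).
If two sign vectors differ in one entry, the Hellinger affinity between the corresponding laws of one sample is
\[
1-\frac{p_0}M\big(1-e^{-\gamma_1^2/(2\sigma^2)}\big)
\ge1-\frac{p_0}M\cdot\frac{2\gamma^2}{\gamma^2+\sigma^2}\ge1-\frac1{2N},
\]
by \eqref{eq:fewsamples}; for $\sigma=0$ the exponential is read as $0$.
The laws $P_+,P_-$ of all $N$ samples thus have affinity at least $1/2$, and so $\int\min(dP_+,dP_-)\ge1/8$.

We may assume that $|\widehat\psi|\le\gamma_1$, since truncation does not increase the error.
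As $(u-\gamma_1)^2+(u+\gamma_1)^2\ge2\gamma_1^2$, the selected points contribute at least $p_0\gamma_1^2/8$ to the risk averaged over $\theta$.
The vectors $\theta$ with $\varphi_\theta\notin\BB$ account for at most $4p_0\gamma_1^2/64$ of this contribution.
Therefore some $\varphi_\theta\in\BB$ has risk at least $p_0\gamma_1^2/16=\eps^2/(4C_1\Lambda_1)^2$.
\end{proof}

\begin{remark}
A particular set may be easier than the worst set with its profile.
Also, Theorem \ref{thm:max} evaluates $\psi$ off $X$.
If the points must lie in $X$, the first lower bound remains valid, but we do not claim that it is attained.
\end{remark}

\subsection{Algorithm Description}
The estimator of Theorem \ref{thm:loo} has two steps, like the procedure of \cite{SAL}. It is summarized in Algorithm \ref{alg}.

\subsubsection*{Step 1 - Finding The Multiscale Coordinates}
Express the sites in an orthonormal basis of their span, at a cost of $\OO(nN^2)$.
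This is the only operation that involves $n$.
Then compute the cells, the projections $\Pi_{Q,t}$ and the increments \eqref{eq:pi}.

\subsubsection*{Step 2 - The approximation of $\psi$}
No tensors need to be formed, because $V'_c|_S$ is the column space of the matrix with entries
$\mathbf 1[Q_l(r)=Q_l(r')]\prod_{i=2}^j\langle\Delta_{t_i}(r),\Delta_{t_i}(r')\rangle$.
Each stage requires $\OO(W)$ symmetric eigendecompositions of order at most $N$.
Counting each as $\OO(N^3)$ operations, the total cost is $\OO(nN^2+N^3L^{C})$.

\begin{algorithm}[ht]
\caption{Multiscale Least-Squares}\label{alg}
\begin{algorithmic}[1]
\State {\bfseries Input:} the sites, including the new point $r$, in random order; the values at the other sites; the integers $m$ and $K$
\State Compute the cells and the increments $\Delta_t$ for $t\le\lceil\log N\rceil$
\State $S\gets$ all sites
\Loop
\State $K'\gets\min\{K,\lfloor\#S/(4W)\rfloor\}$
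\State $H\gets$ the orthogonal projection onto $U_{K'}(S)$ \Comment{see \eqref{eq:G}}
\If{$H(r,r)\le1/2$} \State \Return the value \eqref{eq:estimator} at $r$ \EndIf
\State $S\gets\{r'\in S: H(r',r')>1/2\}$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{remark}
The algorithm is not given $d$, the profile, $\beta$, or the noise levels.
Increasing $m$ only adds chains, so it suffices that $m+1\ge s$.
The remaining parameter $K$ can be chosen among the powers of two up to $N$, by truncating the predictions to $[-1,1]$ and validating them on half of the sample.
For independent samples with $\abs{\delta_i}\le1$, this costs a constant factor and an additive term $\OO(\log L/N)$ \cite[Theorem 7.1]{gyorfi}.
That term is absorbed in \eqref{eq:loo}, since $\Gamma\ge1$.
The spaces are rebuilt for each new point, and we do not claim that this estimator is smooth in $r$.
\end{remark}

\section{Examples}\label{sec:examples}
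The examples below are analytic. We write $\asymp$ for equality up to factors that depend only on $s$ and $d$.

\subsection{Sets with Polynomially Decaying Widths}
Let $0\le\tau\le d$. Consider the sets $X$ in the unit ball that, for every $\eta\le1$, are covered by $A\eta^{-d}$ balls of radius $\eta$ and lie within $\eta$ of a subspace of dimension at most $A\eta^{-\tau}$.
These are quantitative bounds on the box dimension and on the thickness exponent \cite{hunt}.
Up to a change of $A$, they are equivalent to the profile
\begin{equation}\label{eq:powerprofile}
\nu_l=2^{dl},\qquad k(l,t)=2^{\tau t}\quad(l<t).
\end{equation}

\begin{Theorem}\label{thm:power}
Let $q=1-\tau/d$. Define $\kappa(u)=u$ for $0<u\le1$ and $\kappa(u)=1+q\kappa(u-1)$ for $u>1$, so that $\kappa(s)=1+q+\dots+q^{m-1}+\beta q^m$. Let
\[
s_*=\min\{1+\kappa(s-1),\ \kappa(s)+\tau/2\}.
\]
For the profile \eqref{eq:powerprofile},
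\[
K_\infty(\eps)\asymp\eps^{-d/\kappa(s)},\qquad K_2(\eps)\asymp\eps^{-d/s_*}.
\]
Consequently, for $A$ large enough and in the worst case over $n$ and $X$, the following hold up to powers of $\log N$.
The optimal maximal error from $N$ freely placed values is $N^{-\kappa(s)/d}$.
The minimax root mean square error from $N$ independent samples, over all distributions on $X$ and with Gaussian noise of level $\sigma\le1$ in the values, is
\[
N^{-1/2}+N^{-s_*/d}+(\sigma^2/N)^{s_*/(2s_*+d)} .
\]
\end{Theorem}
\begin{proof}
Write $\kappa=\kappa(s)$ and $\kappa'=\kappa(s-1)$. For a chain, put $t_{m+1}=l$ and $S_i=t_1+\dots+t_i$.
Suppose that $\rho(c)\ge2^{dT}$ for a real $T\ge0$.
Taking $\lambda=t_i$ in Definition \ref{def:chain} gives $T\le t_i+(1-q)S_{i-1}$, that is,
\[
S_i\ge T+qS_{i-1},\qquad1\le i\le m+1 .
\]
By induction,
\begin{equation}\label{eq:geometric}
\log(1/a(c))=(1-\beta)S_m+\beta S_{m+1}\ge\kappa T .
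\end{equation}
Hence $K_\infty(\eps)\le\eps^{-d/\kappa}$.

Conversely, let $c_T$ be the chain with $t_i=\lceil q^{i-1}T\rceil$ for $1\le i\le m+1$, where $q^0=1$.
Then $a(c_T)\ge2^{-s-\kappa T}$.
Given $\lambda\ge l$, let $i$ be the first index with $t_i\le\lambda$.
The product in the definition of $\rho$ equals $2^{d\lambda+\tau S_{i-1}}$, and
\[
\lambda+(1-q)S_{i-1}\ge q^{i-1}T+(1-q^{i-1})T=T .
\]
So $\rho(c_T)\ge2^{dT}$, which proves the claim for $K_\infty$.

We turn to $K_2$. Let $a(c)\ge\eps$, write the minimum in \eqref{eq:K} as $2^{dT}$, and write $\rho'(c)=2^{d(T-v)}$.
Since $\rho\le2^{dt_1}$ and $\rho\le2^{\tau t_1}\rho'$, we have $T\le t_1$ and $v\le(1-q)t_1$.
Also, $\log(a(c)/\eps)\ge\max\{0,dv/2\}$.
Applying \eqref{eq:geometric} to the shorter chain $(t_2,\dots,t_m;l)$, we get
\[
\log(1/\eps)\ge t_1+\kappa'(T-v)+\max\{0,dv/2\}.
\]
If $v\le0$ or $\kappa'\le d/2$, this is at least $(1+\kappa')T$.
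Otherwise we use $v\le(1-q)t_1$ and $(1-q)\kappa'\le1$, and find that it is at least
\[
\big(1-(1-q)\kappa'+\tau/2\big)t_1+\kappa'T\ge(1+q\kappa'+\tau/2)T=(\kappa+\tau/2)T .
\]
Hence $K_2(\eps)\le\eps^{-d/s_*}$.

Both exponents occur.
The chain $c_T$ has $\rho'\ge2^{dqT}$, by the computation above applied to its tail. So $K_2(2^{-s-(\kappa+\tau/2)T})\ge2^{dT}$.
The chain with $t_1=\lceil T\rceil$ and $t_i=\lceil q^{i-2}T\rceil$ for $2\le i\le m+1$ has $\rho\ge\rho'\ge2^{dT}$. So $K_2(2^{-s-(1+\kappa')T})\ge2^{dT}$.

It follows that $\NN(\eps,\sigma)\asymp\eps^{-2}+\eps^{-d/s_*}+\sigma^2\eps^{-2-d/s_*}$.
The rates are now given by Theorems \ref{thm:max}, \ref{thm:loo} and \ref{thm:lower}.
\end{proof}

For instance, if $\tau=d/2$, then two, three and four derivatives give the approximation orders $3/2$, $7/4$ and $15/8$, and no finite smoothness gives order $2$.

\subsection{The Approximation Order of a Manifold}
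We next identify how much of the manifold assumption is needed for the full order $s$.
A \emph{piece} of $X$ is a set $\delta^{-1}\big((X\cap B(x,\delta))-x\big)$, where $x\in X$ and $0<\delta\le1$.
The following statement concerns each individual set.

\begin{Theorem}\label{thm:full}
Suppose that every piece of $X$ is covered by $A\eta^{-d}$ balls of radius $\eta$, for all $\eta\le1$.
With $L=\log(4/\eps)$, the following are equivalent.
\begin{enumerate}
\item For all $\eps\le1$, every piece lies within $\eps$ of a subspace of dimension $\lesssim\eps^{-d/s}$.
\item For all $\eps\le1$ and every piece, there are $\lesssim\eps^{-d/s}$ points of $\RR^n$ such that each $\psi\in\BB$ can be recovered on the piece, with maximal error $\eps$, from its values at these points.
\end{enumerate}
The constants in each statement depend only on $s,d,A$ and on the constants in the other.
\end{Theorem}
\begin{proof}
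Under the first statement, every piece has the profile $\nu_l=2^{dl}$ and $k(l,t)=(1+t-l)^C2^{(t-l)d/s}$ for $l<t$.
For $a(c)\ge\eps$, taking $\lambda=l$ gives
\[
\rho(c)\lesssim2^{dl+\sum_i(t_i-l)d/s}=a(c)^{-d/s}\le\eps^{-d/s}.
\]
Apply Theorem \ref{thm:max}, with $\eps$ reduced by a logarithmic factor.

Conversely, let $v$ be a unit vector orthogonal to the span of the sampling points.
The functions $\pm\frac12\sin\langle v,\cdot\rangle$ belong to $\BB$ and vanish at these points, so they are at most $\eps$ in modulus on the piece.
As the piece lies in the unit ball, $\abs{\langle v,y\rangle}\le4\eps$ for all its points $y$.
Hence the piece lies within $4\eps$ of the span.
\end{proof}

A compact $d$-dimensional manifold of class $C^s$ satisfies the first statement.
Indeed, the rescaled charts of a piece are approximated within $\eps$ by $\OO(\eps^{-d/s})$ Taylor polynomials in $d$ variables, and their coefficients span the required subspace.
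For $s=m+1$ this gives the order found in \cite{SAL}.
The condition itself involves no tangent planes, and $d$ need not be an integer.

\subsection{A Moving Edge in a Large Dimensional Ambient Space}
The simplest family of images with an edge is $\{\mathbf 1_{[0,u]}:0\le u\le1\}\subset L^2[0,1]$.
Averaging over $n$ pixels is an orthogonal projection onto a copy of $\RR^n$.
Two images are at distance $\abs{u-u'}^{1/2}$ before the projection.
Let $X$ consist of the images whose edge lies on the pixel grid, so that these distances are preserved.
Uniformly in $n$, it has the profile
\[
\nu_l=4^l,\qquad k(l,t)=4^{t-l}\quad(l<t).
\]
For this profile,
\[
K_\infty(\eps)\asymp\eps^{-2},\qquad K_2(\eps)\asymp\eps^{-2/\min\{s,2\}} .
\]
The upper bounds follow from Theorem \ref{thm:power} with $d=\tau=2$.
The chain $(t,0,\dots,0;0)$ gives the lower bound on $K_\infty$.
The lower bound on $K_2$ is given by the chain $(t;t)$ if $s\le2$, and by $(t,t,0,\dots,0;0)$ if $s>2$.

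Thus, under this profile, degree one improves on degree zero in the mean square, and higher degrees give no further gain in the rate.
This is only a model for the photographs used in \cite{SAL}, but it agrees with the finding there that degree three brought no improvement over degree one.

\end{document}
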